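# How Far Can a Graph Transformer See? A Locality Theorem for Self-attention and Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention lets each node of a Graph Transformer read all other nodes, which is widely expected to overcome the limited range of message passing. This paper proves that, for a large class of tasks, it does not. We study node classification on sparse random graphs, under any local labeling rule that is stable to small perturbations. Suppose a Graph Transformer has $L$ layers and its relative positional encoding resolves distances up to $R$. Then it cannot beat the Bayes classifier that sees the graph and only the features within distance $LR$. The bound is unconditional. It allows unbounded weights, node identifiers, any absolute positional encoding and any training algorithm. It requires that the bits per node stay below a fixed power of the average degree, and that the trained parameters occupy a sublinear number of bits. An attention-free network with $LR$ layers attains the bound from a constant number of labels. For weighted votes over neighborhoods we determine the optimal error exactly, at every depth and range. In particular, a majority vote at distance $z$ is learnable if $z\le LR$, and otherwise the error is that of random guessing. The main tool is a number-on-the-forehead communication lower bound for iterated matrix–vector products.

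## 1 Introduction

Graph Transformers (GTs) combine global self-attention with a positional encoding (PE) of the graph (Ying et al., 2021; Rampášek et al., 2022). Li et al. (2024) began the study of their training and generalization. In their model, a label is decided by a majority vote among the nodes at an unknown *core distance*, and one attention layer with a shortest-path PE learns this rule.

Their analysis covers a single layer whose PE already reaches the core distance. It also gives sufficient conditions only, and they note that a rigorous comparison of architectures needs necessary ones. Meanwhile, well-tuned message-passing networks often match GTs in experiments (Luo et al., 2024). Two questions remain:

- *Which labels can a deep GT learn, given the best possible weights and training algorithm?*
- *How much of this ability comes from self-attention, from absolute PE, and from relative PE?*

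The usual lower-bound methods do not answer them. The receptive field of one layer is the whole graph. With node identifiers, attention follows exponentially long chains of pointers (Sanford et al., 2024a). An absolute PE may be any function of the graph. Finally, a distance depends on several edges, so a layer cannot be simulated by splitting the edges between two parties.

This paper answers both questions for noise-stable labels on random graphs, when the network carries few bits per node compared with the degree. Its **contributions** are as follows.

**First, deep GTs are local.** For every stable labeling rule, an $L$-layer GT of range $R$ gains nothing from features at distance greater than $LR$ (Theorem 4.3).

**Second, self-attention does not lower the optimal error.** A message-passing network of constant width and depth $LR$ attains the same bound (Theorem 4.4). If the relative PE records adjacency only, the two architectures have the same optimal error at the same depth.

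**Third, relative PE multiplies the range, and absolute PE cannot replace it.** For weighted votes, the optimal error is an explicit function of $LR$ (Theorem 4.5). This gives a necessary and sufficient condition for learning a majority vote at the core distance. It also gives strict hierarchies in depth and in range against GTs of polynomial width.

## 2 Related Works

**Generalization of GTs.** Li et al. (2024) is the closest work in both task and architecture. Ayday et al. (2026) study Gaussian process limits of GTs. Black et al. (2024) show that absolute and relative PEs are equally able to distinguish graphs without features. Our separation concerns test error under a limit on width. Shirzad and Sutherland (2026) observe that, on one fixed graph, global information can be stored in the weights. We therefore let the weights depend on the test graph.

**Lower bounds for Transformers.** Communication complexity gives lower bounds for one layer (Sanford et al., 2023) and for causal decoders (Chen et al., 2024). For graph tasks, Sanford et al. (2024b) prove depth lower bounds that assume a conjecture on parallel computation. Yehudai et al. (2025) prove unconditional worst-case bounds on the product of depth and width, and Bechler-Speicher et al. (2026) compare graph tokenizations. Our bound is average-case, separates consecutive depths, and allows multi-hop PEs. Montanari and Wu (2022) prove iteration-by-iteration optimality of message passing among first-order methods, a class without data-dependent attention or preprocessing of the matrix.

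**Techniques.** The recursive copying of inputs in Appendix C.2 follows the pointer-jumping argument of Viola and Wigderson (2009); see also Babai et al. (2003). Assigning a term to a player who sees all of its variables is due to Håstad and Goldmann (1991). The link between noise stability and low Fourier degree is from Benjamini et al. (1999), and the tree basis is a sparse analogue of that of Jones and Pesenti (2024). The new ingredient is a lower bound for vector-valued chains, in which a message may be polynomially longer than the vector being computed.

## 3 Problem Formulation and Learning Algorithm

A graph on $N$ nodes has adjacency matrix $A$ and shortest-path distance $d$. Node $n$ has a feature $x_n$ and a label $y_n\in\{\pm1\}$. Given node states $h_n$, an attention head with a PE of **range** $R\ge1$ computes

$$
\frac{\sum_s e_{ns}W_Vh_s}{\sum_s e_{ns}},\qquad
e_{ns}=\exp\big(\langle W_Qh_n,W_Kh_s\rangle+b_{\min\{d(n,s),R+1\}}\big).\tag{1}
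$$

This is the head of Li et al. (2024). A layer applies several heads and then a nodewise map. We round $e_{ns}$ and the values to fixed-point numbers and add them exactly. The logits may first be shifted by any function of the states. Our lower bound holds for a larger class.

**Definition 3.1.** A *network of depth $L$, range $R$ and bandwidth $B$* starts from $S^0=(x,\mathrm{enc}(A))$. The *absolute PE* $\mathrm{enc}$ is any map from graphs to $NB$ bits. For every node $n$ and $1\le k\le R$, layer $\ell$ computes

$$
\sigma^\ell_{n,k}=\bigoplus_{s:\,d(n,s)=k}\psi^\ell\big(S^{\ell-1},\mathrm{path}(n,s)\big),
\qquad S^\ell=(S^{\ell-1},\sigma^\ell).\tag{2}
$$

Here $\mathrm{path}(n,s)$ is the lexicographically first shortest path, $\psi^\ell$ is arbitrary, and $\oplus$ is the operation of a commutative monoid with at most $2^B$ elements. The prediction $\hat y\in\{\pm1\}^N$ is any function of $S^L$.

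To write (1) in this form, first evaluate both sums as if every $s\ne n$ had bias $b_{R+1}$. The result is a function of the states. The correction is a sum over nodes within distance $R$, as in (2). Hence a GT has

$$B=O\big(\text{heads}\times\text{value dimension}\times(\text{precision}+\log N)\big),$$

provided its absolute PE has at most this many bits per node. The nodewise maps, the query and key dimensions, and the weight norms are unrestricted. The definition also covers virtual nodes, sum and max aggregation, identifiers, and Laplacian or random-walk node encodings.

**Training algorithm.** A class $\Theta$ of networks and a labeled set $\mathcal L$, with $|\mathcal L|\le N/2$, are fixed before the data are drawn. The class may reflect unlimited pre-training on other graphs. A training algorithm is *any* rule that selects a member of $\Theta$ from $(A,x,y)$. Its test error is

$$
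\mathrm{err}=\mathbb E\,\frac1{N-|\mathcal L|}\sum_{n\notin\mathcal L}\mathbf 1\{\hat y_n\ne y_n\}.
$$

Our positive results use a much simpler algorithm. The hidden layers are fixed, and a linear readout takes one gradient step from zero on the hinge loss over $\mathcal L$.

## 4 Theoretical Results

### 4.1 Theoretical Insights

**(P1) Attention can retrieve a distant feature, but it cannot count distant votes.** A stable label depends on many distant nodes, each very weakly. Identifying those nodes takes more bits than a layer carries.

**(P2) Preprocessing the graph does not help.** An absolute PE is computed without the features, so it cannot anticipate which sums will be needed.

**(P3) Depth and PE range multiply.** Each layer advances by $R$ hops, and global communication adds none.

### 4.2 Data Model Assumptions

The graph is Erdős–Rényi with edge probability $p=D/N$, where $D\ge\log N$. The features are independent of the graph. They are drawn independently from a fixed law $\nu$ supported on patterns $\mu_1,\dots,\mu_M$. Limits are taken as $N\to\infty$.

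**Definition 4.1.** Let $\omega(\delta)\to0$ as $\delta\to0$. A labeling rule, which may depend on $N$, is *$(z,\omega)$-stable* if it has the following two properties.

1. The label $y_n$ is a function of the isomorphism type of the rooted radius-$z$ ball around $n$, with its features. The function is the same for all $n$.
2. For each fixed $\delta$, resample every node pair and every feature independently with probability $\delta$. Then $y_n$ changes with probability at most $\omega(\delta)+o(1)$.

The main example has two discriminative patterns, with $\nu(\mu_1)=\nu(\mu_2)=\gamma_d/2$. Let $v$ equal $1$ on $\mu_1$, $-1$ on $\mu_2$, and $0$ elsewhere. For a fixed unit vector $w\in\mathbb R^z$, the **weighted vote** is

$$
y_n=\operatorname{sign}\sum_{k=1}^z w_kV_k(n),\qquad
V_k(n)=\frac1{\sqrt{\gamma_dD^k}}\sum_{s:\,d(n,s)=k}v(x_s),\tag{3}
$$

with $\operatorname{sign}0=1$. Taking $w_z=1$ gives the majority vote at core distance $z$. Appendix B shows that these rules are stable. So are Boolean combinations of finitely many of them.

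**Definition 4.2.** Let $\mathcal F_n^H$ be generated by the whole graph and the features within distance $H$ of $n$. The *local Bayes error* is

$$\mathrm{err}^*_H=\tfrac12\Big(1-\mathbb E\big|\mathbb E[y_n\mid\mathcal F_n^H]\big|\Big).$$

### 4.3 Main Theoretical Results for Graph Transformers

**Theorem 4.3 (Locality of Graph Transformers).** Fix $z,\omega,L,R$ and $\epsilon>0$. There is $c_0>0$ such that the following holds when $\log N\le D\le N^{c_0}$. Let $\Theta$ be a class of networks of depth $L$, range $R$ and bandwidth $B$, with

$$
B=o\big(D^{1/(2LR+2)}\big),\qquad \log|\Theta|=o(N).\tag{4}
$$

Then, for every $(z,\omega)$-stable rule and every training algorithm,

$$
\mathrm{err}\ \ge\ \mathrm{err}^*_{LR}-\epsilon-o(1).
$$

**Remark 1 (Scope).** If $D=N^{o(1)}$, the term $\epsilon$ can be dropped. If $D=N^{c_0}$, condition (4) allows polynomial width. No number of labels overcomes the bound, since the algorithm may already see all of them.

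**Remark 2 (Assumptions).** Stability, a bandwidth limit polynomial in $D$, and the limit on trained bits are each necessary. Appendix D gives the examples.

### 4.4 Does Self-Attention Lower the Error? A Comparison with Message Passing

**Theorem 4.4 (Message passing attains the bound).** Fix $z,\omega,H$ and $\epsilon>0$. There are $c_0>0$ and $n_0$ such that the following holds when $\log N\le D\le N^{c_0}$. There is an $H$-layer sum-aggregation network of constant width whose readout, trained on $n_0$ labels of any $(z,\omega)$-stable rule, satisfies

$$\mathrm{err}\le\mathrm{err}^*_H+\epsilon+o(1).$$

The network uses no attention and no identifiers. Its absolute PE consists of constantly many tree counts, and its bandwidth is $O(\log N)$.

Take $H=LR$. Every GT satisfying (4) is then matched by one attention-free network, on all $(z,\omega)$-stable tasks. For $R=1$ the two networks have equal depth, and $\mathrm{err}^*_L$ is the optimal error of both.

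### 4.5 What Does Positional Encoding Contribute?

**Theorem 4.5 (Optimal error for votes).** Fix $L,R$, $\epsilon>0$ and a weighted vote (3). Put $\rho=(\sum_{k\le\min\{z,LR\}}w_k^2)^{1/2}$. There is $c_0>0$ such that the following hold when $\log N\le D\le N^{c_0}$.

1. Under (4), every training algorithm has $\mathrm{err}\ge\frac1\pi\arccos\rho-\epsilon-o(1)$.
2. There is a GT of depth $L$, range $R$ and constant width, not depending on $w$, with $W_Q=W_K=0$ and no absolute PE. With its readout trained on any fixed number of labels,
$$
\mathrm{err}\le\frac1\pi\arccos\rho+\sqrt{2MLR/|\mathcal L|}+o(1).
$$

For the majority vote at core distance $z$, we have $\rho=1$ if $z\le LR$ and $\rho=0$ otherwise. Taking $z=LR+1$ and $D=N^{c_0}$ gives the following.

**Corollary 4.6 (Strict hierarchies).** For all $L,R\ge1$ there are $c>0$ and a task with two properties.

- Every class of GTs of depth $L$, range $R$ and bandwidth $N^c$, with $o(N)$ trained bits, has error at least $0.49-o(1)$, whatever its absolute PE.
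- Increasing either $L$ or $R$ by one allows error $0.01$, with constant width and a constant number of labels.

### 4.6 Proof Sketch

A stable label is close to a finite combination of signed counts of rooted trees (Lemma B.1). It suffices to show that the prediction is uncorrelated with each tree that reads a feature at depth $q>LR$.

Color the node pairs at random. The count of such a tree splits into chains of the form $Y_q\cdots Y_1x$, with independent matrices $Y_j$ and diagonal weights between them. Let player $0$ see everything except $x$, and let player $j$ see everything except $Y_j$. Player $0$ can announce the absolute PE. A path of at most $R$ edges avoids one of any $R+1$ colors, so any $R+1$ consecutive players can evaluate a layer. The last of them also starts the next layer. Thus $LR+1$ players simulate the layers while speaking once each, in order (Lemma B.3).

Lemma B.2 shows that no such protocol predicts the chain. The message of player $j$ does not depend directly on $Y_j$, so it can be shared by many copies of $Y_j$. After copying each input in turn, the information per copy is $o(N)$. The resulting vectors are spread over many directions, and so little information cannot predict their images under the last matrix.

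## 5 Conclusion, Limitation, and Future Work

For stable labels on random graphs, the range of a narrow GT is its depth times the range of its relative PE. Global attention and absolute encodings do not extend it.

The results are asymptotic, with fixed depth and large degree. They say nothing about models whose width exceeds the degree, which are common in practice. The correct bandwidth threshold lies between $D^{1/(2LR+2)}$ and $O(D\log N)$. Features are assumed independent of the graph, so votes are won by square-root margins. The positive results train only the readout. Finally, for $R>1$ and general stable rules, we do not determine the optimal error at depth exactly $L$.

## References

- Ayday, N., Yang, L., Ghoshdastidar, D. (2026). Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569.
- Babai, L., Gál, A., Kimmel, P., Lokam, S. (2003). Communication complexity of simultaneous messages. *SIAM J. Comput.* 33.
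- Bandeira, A., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Bechler-Speicher, M., et al. (2026). Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471.
- Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- Black, M., et al. (2024). Comparing graph transformers via positional encodings. *ICML*.
- Chen, L., Peng, B., Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Håstad, J., Goldmann, M. (1991). On the power of small-depth threshold circuits. *Comput. Complexity* 1.
- Jones, C., Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Li, H., Wang, M., Ma, T., Liu, S., Zhang, Z., Chen, P.-Y. (2024). What improves the generalization of graph transformers? A theoretical dive into the self-attention and positional encoding. *ICML*.
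- Luo, Y., Shi, L., Wu, X.-M. (2024). Classic GNNs are strong baselines: Reassessing GNNs for node classification. *NeurIPS*.
- Montanari, A., Wu, Y. (2022). Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101.
- Rampášek, L., et al. (2022). Recipe for a general, powerful, scalable graph transformer. *NeurIPS*.
- Sanford, C., Hsu, D., Telgarsky, M. (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- Sanford, C., Hsu, D., Telgarsky, M. (2024a). Transformers, parallel computation, and logarithmic depth. *ICML*.
- Sanford, C., et al. (2024b). Understanding transformer reasoning capabilities via graph algorithms. *NeurIPS*.
- Shirzad, H., Sutherland, D. J. (2026). Global communication or graph-specific memory? arXiv:2610.05874.
- Viola, E., Wigderson, A. (2009). One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica* 29.
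- Yehudai, G., et al. (2025). Depth-width tradeoffs for transformers on graph tasks. *NeurIPS*.
- Ying, C., et al. (2021). Do transformers really perform badly for graph representation? *NeurIPS*.

# APPENDIX

Section A collects standard facts and defines the tree expansion. Section B states three key lemmas and derives the theorems. Section C proves the lemmas, and Section D discusses the assumptions.

## A Preliminaries

Constants $C$ may depend on the fixed parameters, but not on $N$ or $D$. We choose $c_0$ so that $D^C/N\to0$ for the finitely many powers of $D$ that occur. The entrywise product is written $\circ$, and $\|\cdot\|$ is the operator norm.

**Random graphs.** We use the following standard facts, for any fixed radius.

- With probability $1-o(1)$, the balls around any fixed number of nodes are disjoint trees whose nodes have degree $(1+o(1))D$ in the graph.
- The isomorphism types of these balls can be coupled with independent copies, with failure probability $o(1)$.
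- The expected number of nodes whose radius-$R$ ball contains a cycle is at most $CD^{2R+1}$.
- The maximum degree is at most $CD$ with probability $1-o(1)$.

**Entropy.** For finitely valued variables and a reference law $\mu$, define the *deficiency*

$$\mathrm{Def}(Y\mid S)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid S)\,\|\,\mu\big).$$

It satisfies $\mathrm{Def}(Y\mid S,U)=\mathrm{Def}(Y\mid S)+I(Y;U\mid S)$. Hence it does not increase when $S$ is replaced by a function of $S$. It increases by at most $\log k$ when we reveal a variable with $k$ values. The Donsker–Varadhan inequality gives

$$
\mathbb Ef(S,Y)\le\mathrm{Def}(Y\mid S)+\max_s\log\mathbb E_{Y'\sim\mu}e^{f(s,Y')}.\tag{5}
$$

**Admissible matrices.** Call a finitely valued random symmetric $N\times N$ matrix *admissible* if its diagonal is zero and its entries above the diagonal are independent, centered, bounded by $D^{-1/2}$, and of variance at most $1/N$. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) give

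$$\Pr(\|Y\|\ge C+t)\le Ne^{-Dt^2/C}.$$

Since $D\ge\log N$, we have $\mathbb E\|Y\|^2\le C$. If a vector $g$ is independent of $Y$, Rosenthal's inequality gives

$$
\max_n\mathbb E|(Yg)_n|^k\le C_k\max_s\mathbb E|g_s|^k\qquad(k\ge2).\tag{6}
$$

**Diagrams.** Let $\phi_0=1,\phi_1,\dots,\phi_{M-1}$ be an orthonormal basis of $L^2(\nu)$. The functions

$$
\chi_{E,a}=\prod_{e\in E}\frac{A_e-p}{\sqrt{p(1-p)}}\prod_s\phi_{a(s)}(x_s)
$$

form an orthonormal basis for functions of $(A,x)$. Here $E$ is a set of pairs and $a:[N]\to\{0,\dots,M-1\}$. A node $s$ is *marked* if $a(s)\ne0$.

A *diagram* $\tau$ is the isomorphism type of $(n,E,a)$. Its vertices are the root $n$, the endpoints of $E$ and the marked nodes. Its size $|\tau|$ is the number of edges plus the number of marks. Let $F_\tau(n)$ be the sum of $\chi_{E,a}$ over the copies of $\tau$ rooted at $n$, scaled to unit $L^2$ norm.

By symmetry, $y_n=\sum_\tau c_\tau F_\tau(n)$, with $\sum c_\tau^2=1$. Resampling at rate $\delta$ changes $y_n$ with probability $\frac12\sum c_\tau^2(1-(1-\delta)^{|\tau|})$. Taking $\delta=1/K$ gives

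$$
\sum_{|\tau|>K}c_\tau^2\le4\omega(1/K)+o(1).\tag{7}
$$

If $\tau$ is a tree with $k$ edges, then

$$
F_\tau(n)=\kappa_\tau D^{-k/2}\sum_h\prod_{e}(A_{h(e)}-p)\prod_{u}\phi_{a(u)}(x_{h(u)}).\tag{8}
$$

The sum is over injections $h$ of its vertices that send the root to $n$, and $\kappa_\tau\to|\mathrm{Aut}\,\tau|^{-1/2}$.

Define $\hat F_\tau$ by replacing $A_{h(e)}-p$ with $A_{h(e)}$ in (8), except on edges that end in an unmarked non-root leaf. Given $H$, call a tree *near* if all its marks have depth at most $H$, and *far* otherwise.

## B Key Lemmas and Proof of the Main Theorems

Fix $K$. All diagrams below have size at most $K$.

**Lemma B.1 (Tree expansion).** For a stable rule, $c_\tau\to0$ unless $\tau$ is a tree. For every tree, $\|F_\tau(n)-\hat F_\tau(n)\|_{L^2}\to0$.

**Lemma B.2 (Iterated products).** Fix $q\ge1$. Let $X_0=x$ and $X_j=Y_j$, $1\le j\le q$, be independent, with each $Y_j$ admissible. Let $\phi$ be a fixed centered function of one feature. Let $\lambda_0\in[-1,1]^N$ be deterministic, and let $\lambda_1,\dots,\lambda_q\in[-1,1]^N$ be functions of $x$. Put

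$$
g_0=\lambda_0\circ\phi(x),\qquad g_j=\lambda_j\circ(Y_jg_{j-1}).\tag{9}
$$

Let $t_0,\dots,t_{q-1}$ be positive integers with product at most $\sqrt D$. Consider a protocol of the following form.

- Advice of $o(N)$ bits, depending on all inputs, is written on a blackboard.
- Players $0,\dots,q$ act in order. Player $j$ sees the blackboard and every input except $X_j$.
- Player $j<q$ writes $o(t_jN)$ bits. Player $q$ outputs $u\in[-1,1]^N$.

Then $\mathbb E\langle u,g_q\rangle=o(N)$.

**Lemma B.3 (Far trees).** Assume (4) and let $H=LR$. For every far tree $\tau$ and every training algorithm,

$$\mathbb E\sum_{n\notin\mathcal L}\hat y_nF_\tau(n)=o(N).$$

**Proof of Theorem 4.3.** Put $H=LR$ and choose $K$ with $4\omega(1/K)\le\epsilon^2$. Let $P_n$ and $Q_n$ be the sums of $c_\tau\hat F_\tau(n)$ over near and far trees, respectively. By (7) and Lemma B.1,

$$
\|y_n-P_n-Q_n\|_{L^2}\le\epsilon+o(1).\tag{10}
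$$

In a nonzero term of $\hat F_\tau(n)$, the path from the root to each mark consists of edges of the graph. So $P_n$ is $\mathcal F_n^H$-measurable.

Suppose the radius-$K$ ball around $n$ is a tree. Then a mark at depth $k$ lands at distance exactly $k$. Every term of $Q_n$ therefore has a centered factor that depends on a feature outside distance $H$, and no other factor involves that feature. Thus $\mathbb E[Q_n\mid\mathcal F_n^H]=0$ on this event. The complement has probability $o(1)$, and $Q_n$ is bounded in $L^2$. Consequently

$$
\mathbb E\big|\mathbb E[y_n\mid\mathcal F_n^H]-P_n\big|\le\epsilon+o(1).\tag{11}
$$

Combining (10), Lemmas B.1 and B.3, and (11) gives

$$
1-2\,\mathrm{err}\le\mathbb E|P_n|+\epsilon+o(1)\le1-2\,\mathrm{err}^*_H+2\epsilon+o(1).\qquad\square
$$

**Proof of Theorem 4.4.** Choose $K$ so that (11) holds with $\epsilon/2$. We first compute the features $\hat F_\tau(n)$ for near trees $\tau$.

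For a rooted tree $T$ with a function $f_u$ at each vertex, let $\hom_T(n)$ be the sum of $\prod_eA_{h(e)}\prod_uf_u(x_{h(u)})$ over maps $h$ sending the root to $n$. Let $\mathrm{inj}_T(n)$ be the same sum over injections.

Expand the leaf factors $A-p$, and expand the marks into pattern indicators. This writes $\hat F_\tau(n)$ as a deterministic linear combination of counts $\mathrm{inj}_T(n)$. In each of them, every $f_u$ is an indicator, and $f_u=1$ below depth $H$.

If the radius-$K$ ball is a tree, then $\hom_T(n)$ is the sum of $\mathrm{inj}_{T'}(n)$ over the quotients $T'$ of $T$ that are trees. Functions at merged vertices are multiplied. Taking a quotient does not increase any depth. Inverting this triangular system expresses $\hat F_\tau(n)$ linearly in constantly many counts $\hom_T(n)$, still with $f_u=1$ below depth $H$.

These counts obey

$$
\hom_T(n)=f_{\rm root}(x_n)\prod_{T'}\ \sum_{s\sim n}\hom_{T'}(s),
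$$

where $T'$ ranges over the subtrees at the children of the root. For a vertex at depth $H$, the product depends on the graph alone, and we supply it as absolute PE. Then $H$ layers of sum aggregation compute all the counts, using integers of $O(\log N)$ bits.

One unit gradient step from zero gives the readout $\hat c_\tau=n_0^{-1}\sum_{s\in\mathcal L}y_s\hat F_\tau(s)$. Couple the balls of the labeled nodes and of a test node $n$ with independent copies. For these copies, $\mathbb E(\hat c_\tau-c_\tau)^2\le1/n_0+o(1)$. So $\hat P_n=\sum_\tau\hat c_\tau\hat F_\tau(n)$ satisfies

$$\mathbb E|\hat P_n-P_n|\le C/\sqrt{n_0}+o(1).$$

The excess error of $\operatorname{sign}\hat P_n$ over $\mathrm{err}^*_H$ is at most $\mathbb E|\hat P_n-\mathbb E[y_n\mid\mathcal F_n^H]|$. Apply (11) and take $n_0$ large. $\square$

**Proof of Theorem 4.5.** Take $\phi_1=v/\sqrt{\gamma_d}$, and define

$$V_{k,a}(n)=D^{-k/2}\sum_{d(n,s)=k}\phi_a(x_s),\qquad k,a\ge1.$$

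Condition on the graph and apply the central limit theorem. Any fixed number of these variables converge jointly to independent standard Gaussians.

*Part 1.* Let $\tau_k$ be the path of $k$ edges with mark $\phi_1$ at its end. Lemma B.1 gives $V_k=F_{\tau_k}+o_P(1)$. Resampling at rate $\delta$ changes $\sum w_kF_{\tau_k}$ by at most $2(z+1)\delta$ in mean square. The label can change only if the score is within $\delta^{1/3}$ of zero or moves by more than $\delta^{1/3}$. So the rule is stable, with $\omega(\delta)=C\delta^{1/3}$.

Given $\mathcal F_n^{LR}$, the terms with $k\le LR$ are known. The sum of the other terms is asymptotically $\mathcal N(0,1-\rho^2)$. Two standard Gaussians with correlation $\rho$ differ in sign with probability $\frac1\pi\arccos\rho$, so this is the limit of $\mathrm{err}^*_{LR}$. Now apply Theorem 4.3.

*Part 2.* Let $\Gamma_k$ be $D^{k/2}$ times the operator that averages over nodes at distance $k$. For $k\le R$, one head computes $\Gamma_k$. It has $W_Q=W_K=0$, $b_k=0$, and all other biases so negative that their weights round to zero. Precision $O(\log N)$ suffices.

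Consider a tree with degrees $(1+o(1))D$, and let $d(n,s)=k+l-2i$ with $0\le i\le\min\{k,l\}$. There are $(1+o(1))D^i$ nodes at distance $k$ from $n$ and distance $l$ from $s$. For other values of $d(n,s)$ there are none. Hence, entrywise near a typical node,

$$
\Gamma_k\Gamma_l=(1+o(1))\sum_{i=0}^{\min\{k,l\}}\Gamma_{k+l-2i}.
$$

Write each $k\le LR$ as $k_1+\dots+k_L$ with $0\le k_\ell\le R$. All entries are nonnegative, so iteration gives

$$\Gamma_{k_1}\cdots\Gamma_{k_L}=(1+o(1))\Big(\Gamma_k+\sum_{l<k}C_{kl}\Gamma_l\Big)$$

entrywise in row $n$, for constants $C_{kl}\ge0$. Apply this to $\phi_a(x)$, whose entries are independent and centered. The $o(1)$ factors contribute variance $o(1)$. By triangular inversion, $L$ layers and a fixed linear map compute the vector $V=(V_{k,a})_{1\le k\le LR,\,a\ge1}$ up to $o_P(1)$.

In the limit, the examples are independent and $V$ is standard Gaussian. The label is $y=\operatorname{sign}(\langle\beta,V\rangle+\sqrt{1-\rho^2}\,Z)$, where $|\beta|=\rho$ and $Z$ is an independent standard Gaussian. If $\rho=0$, the error is $1/2$.

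Otherwise, the trained readout $\hat c$ has mean $c=\sqrt{2/\pi}\,\beta$, and $\mathbb E|\hat c-c|^2\le MLR/|\mathcal L|$. Its angle $\theta$ with $c$ is at most $\pi|\hat c-c|/|c|$. Its error is $\frac1\pi\arccos(\rho\cos\theta)$, whose derivative in $\theta$ is at most $\rho/\pi$. The excess error is therefore at most $\sqrt{\pi/2}\,|\hat c-c|$. Taking expectations finishes the proof. $\square$

## C Proofs of the Lemmas

### C.1 Proof of Lemma B.1

Let $(n,E,a)$ be a copy of $\tau$. Suppose it has $k$ non-root vertices and $f$ components that do not contain the root. There are at most $N^k$ copies, so $|c_\tau|\le N^{k/2}|\mathbb E\,y_n\chi_{E,a}|$.

Average first over the pairs in $E$ and the marked features. The result is at most $Cp^{|E|/2}$ in absolute value. It vanishes if some vertex of the copy is farther than $z$ from $n$ in the graph $A\cup E$, because then $y_n$ does not depend on one of the averaged variables.

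If $f=0$ and $\tau$ has a cycle, then $k\le|E|-1$. Thus $|c_\tau|\le CD^{|E|/2}N^{-1/2}$.

Let $f\ge1$. If all vertices are within distance $z$, then at most $zf$ edges of $A\setminus E$ connect the components. Contract the components and take a spanning tree. It has $t$ additional vertices and $f+t\le zf$ edges. A union bound gives probability at most

$$C\sum_tN^tp^{f+t}\le CD^{zf}N^{-f}.$$

Since $k\le|E|+f$, we obtain $|c_\tau|\le CD^{|E|/2+zf}N^{-f/2}$. This proves the first claim.

Now let $\tau$ be a tree with $k$ edges. Substitute $A=(A-p)+p$ on the modified edges. Then $\hat F_\tau-F_\tau$ is a sum over nonempty sets $S$ of modified edges that carry the factor $p$.

Call a non-root vertex *free* if it is unmarked and all its edges lie in $S$. Let $f$ now count the free vertices. Each has its parent edge in $S$. The lower endpoint of a deepest edge of $S$ is not free, since it is marked or has a child. So $f\le|S|-1$.

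Summing over the free vertices gives a constant factor of at most $N^f$. The remaining terms are orthogonal up to bounded multiplicity. The squared norm of the term for $S$ is therefore at most

$$
CD^{-k}p^{2|S|}N^{2f}\cdot N^{k-f}p^{k-|S|}=Cp^{|S|}N^f\le CD^{|S|}/N.\qquad\square
$$

### C.2 Proof of Lemma B.2

For $N\times m$ matrices, write $[U,G]=\operatorname{tr}(U^\top G)/(Nm)$ and $|G|^2=[G,G]$. Call $U$ a *test matrix* if each of its rows has Euclidean norm at most $\sqrt m$. Define

$$
\mathrm{low}_\delta(G)=\max\big\{|GP|^2:\ P\text{ is an orthogonal projection of rank }\lfloor\delta m\rfloor\big\}.
$$

A sequence of random matrices $G$ is *spread* if its entries have uniformly bounded fourth moments and

$$\lim_{\delta\to0}\limsup_N\mathbb E\,\mathrm{low}_\delta(G)=0.$$

Let $G_\Lambda$ be $G$ with every row of norm above $\Lambda\sqrt m$ set to zero. Bounded fourth moments give

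$$
\mathbb E|G-G_\Lambda|^2\le C/\Lambda^2.\tag{12}
$$

The next two lemmas are used alternately along the chain.

**Lemma C.1 (Images of a spread matrix are unpredictable).** Let $G$ be spread with $m$ columns, and let $mt\le\sqrt D$. Let $Y^1,\dots,Y^t$ each have the admissible law $\mu$, with arbitrary dependence on each other and on $G$. For every $\epsilon>0$ there is $\eta>0$ with the following property for large $N$. If a random $N\times mt$ test matrix $U$ satisfies

$$\mathrm{Def}(Y^1,\dots,Y^t\mid G,U)\le\eta Nmt$$

relative to $\mu^{\otimes t}$, then $\mathbb E\,[U,(Y^1G,\dots,Y^tG)]\le\epsilon$.

*Proof.* Let $P$ project onto the top $\lfloor\delta m\rfloor$ right singular vectors of $G_\Lambda$, and put $G'=G_\Lambda(I-P)$. The rows of $G'$ have norm at most $\Lambda\sqrt m$. Moreover,

$$
\|G'\|^2\le\Lambda^2N/\delta,\qquad|G-G'|^2\le|G-G_\Lambda|^2+\mathrm{low}_\delta(G).
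$$

Since $\mathbb E\|Y^i\|^2\le C$, Cauchy–Schwarz bounds the contribution of $G-G'$ by $C(\mathbb E|G-G'|^2)^{1/2}$. Choose $\Lambda$ and $\delta$ so that this is at most $\epsilon/2$ for large $N$.

Split $U=(U^1,\dots,U^t)$ and put $J^i=U^iG'^\top$. Then

$$
Nmt\,[U,(Y^iG')_i]=\sum_i\sum_{n<s}Y^i_{ns}(J^i_{ns}+J^i_{sn}).\tag{13}
$$

We have $|J^i_{ns}|\le\Lambda m\sqrt t\le\Lambda\sqrt D$, so each summand is at most $2\Lambda$ in absolute value.

Fix $G$ and $U$, and let $0<\beta\le1/(2\Lambda)$. We use $e^a\le1+a+a^2$ for $|a|\le1$. Under $\mu^{\otimes t}$, the log moment generating function of (13) at $\beta$ is then at most

$$
\frac{2\beta^2}N\sum_i\|J^i\|_F^2\le\frac{2\beta^2}N\|G'\|^2\|U\|_F^2\le\frac{2\beta^2\Lambda^2}{\delta}Nmt.
$$

By (5), the contribution of $G'$ is at most $\eta/\beta+2\beta\Lambda^2/\delta$. Choose $\beta$, and then $\eta$, to make this at most $\epsilon/2$. $\square$

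**Lemma C.2 (Unpredictable matrices are spread).** Let $G$ have $m\le N$ columns and entries with bounded fourth moments. Suppose that for every $\epsilon>0$ there is $\eta>0$ such that, for large $N$, $\mathbb E[U,G]\le\epsilon$ for every test matrix $U=U(G)$ taking at most $e^{\eta Nm}$ values. Then $G$ is spread.

*Proof.* Let $P$ attain $\mathrm{low}_\delta(G)$. Write $P=QQ^\top$, where $Q$ has $k=\lfloor\delta m\rfloor$ orthonormal columns. Put $U_0=G_\Lambda P/\Lambda$. Its rows are $(Qc_n)^\top$ for vectors $c_n$ of norm at most $\sqrt m$, and $|G_\Lambda P|^2=\Lambda[U_0,G]$.

Round $Q$ to a $\zeta$-net of the operator-norm unit ball. Round each $c_n$ to a $\zeta\sqrt m$-net of the ball of radius $\sqrt m$. This gives a test matrix $U$ with $|U-U_0|\le2\zeta$. It takes at most

$$(3/\zeta)^{k(m+N)}\le\exp\big(2\delta Nm\log(3/\zeta)\big)$$

values. For fixed $\epsilon$ and $\zeta$, the hypothesis applies once $\delta$ is small. By (12),

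$$
\mathbb E\,\mathrm{low}_\delta(G)\le\Lambda(\epsilon+C\zeta)+C/\Lambda^2.
$$

Take $\Lambda$ large, and then $\epsilon$ and $\zeta$ small. $\square$

**Proof of Lemma B.2.** We may assume that the protocol is deterministic. Put $m_j=t_0\cdots t_{j-1}$, with $m_0=1$.

*Step 1: copying the inputs.* For $j=0,\dots,q$, we construct a history $\Omega_j$ jointly with $X_{\ge j}$. For each of $m_j$ indices $\alpha$, the history specifies inputs $X^\alpha_{<j}$ and a blackboard $\Pi_j^\alpha$. Two properties will hold.

**(a)** For each $\alpha$, the tuple $(X^\alpha_{<j},X_{\ge j},\Pi_j^\alpha)$ has the law of the true inputs and blackboard just before player $j$ acts.

**(b)** $I(\Omega_j;X_{\ge j})=o(m_jN)$.

For $j=0$, let $\Omega_0$ be the advice. Given $\Omega_j$ with $j<q$, let $W$ collect the messages of player $j$ in all $m_j$ executions. It has $o(m_{j+1}N)$ bits. Player $j$ does not see $X_j$, so $W$ is a function of $(\Omega_j,X_{>j})$.

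Draw $\mathbf X_j=(X_j^1,\dots,X_j^{t_j})$ conditionally independently from the law of $X_j$ given $(\Omega_j,X_{>j})$. Set $\Omega_{j+1}=(\Omega_j,W,\mathbf X_j)$. Execution $(\alpha,i)$ extends execution $\alpha$ by the input $X_j^i$ and by its message from $W$. Each $(\Omega_j,X_j^i,X_{>j})$ has the law of $(\Omega_j,X_j,X_{>j})$, so (a) is preserved.

The inputs $X_j,\dots,X_q$ are independent. Relative to independent copies from the prior, we therefore have

$$
\mathrm{Def}(\mathbf X_j\mid\Omega_j,X_{>j})=t_j\,I(X_j;\Omega_j\mid X_{>j})=o(m_{j+1}N).\tag{14}
$$

The left side bounds $I(\mathbf X_j;X_{>j}\mid\Omega_j,W)$. The chain rule gives

$$
\begin{aligned}
I(\Omega_{j+1};X_{>j})&\le I(\Omega_j;X_{>j})+o(m_{j+1}N)+t_jI(X_j;\Omega_j\mid X_{>j})\\
&\le t_jI(\Omega_j;X_{\ge j})+o(m_{j+1}N).
\end{aligned}
$$

So (b) is preserved.

*Step 2: the copies are spread.* For $j<q$, let $G_j$ have as columns the vectors $g_j$ of the $m_{j+1}$ executions in $\Omega_{j+1}$. By (a) and (6), its entries have bounded fourth moments. We verify the hypothesis of Lemma C.2 by induction on $j$.

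Let $U$ be a test matrix taking at most $e^{\eta Nm_{j+1}}$ values. By (14),

$$
\mathrm{Def}(\mathbf X_j\mid\Omega_j,U)\le(\eta+o(1))Nm_{j+1}.\tag{15}
$$

Let $j=0$. Under the reference law, the entries of $G_0$ are independent, centered and bounded. Hoeffding's lemma and (5) give

$$\mathbb E[U,G_0]\le(\eta+o(1))/\beta+C\beta.$$

Taking $\beta=\sqrt\eta$ verifies the hypothesis.

Let $j\ge1$. Multiply each column of $U$ entrywise by the vector $\lambda_j$ of its execution. This gives a test matrix $U'$ with

$$[U,G_j]=\big[U',(X_j^1G_{j-1},\dots,X_j^{t_j}G_{j-1})\big].$$

Both $G_{j-1}$ and $U'$ are functions of $(\Omega_j,U)$, and $m_jt_j\le\sqrt D$. By (15) and Lemma C.1, the expectation is at most $\epsilon$ when $\eta$ is small and $N$ is large. So $G_j$ is spread.

*Step 3: the output.* The outputs $u^\alpha$ of player $q$ are functions of $\Omega_q$. Let $U$ have columns $\lambda_q^\alpha\circ u^\alpha$. By (b),

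$$\mathrm{Def}(Y_q\mid G_{q-1},U)=o(m_qN).$$

Apply Lemma C.1, with $t=1$, to $U$ and to $-U$. Together with (a), it gives

$$\mathbb E\langle u,g_q\rangle/N=\mathbb E[U,Y_qG_{q-1}]\to0.\qquad\square$$

### C.3 Proof of Lemma B.3

Put $u_n=\hat y_n\mathbf 1\{n\notin\mathcal L\}$, and let $\tau$ have $k$ edges.

*Step 1: independent matrices.* Fix an integer $r$. Give each node pair an independent uniform color in $[r]$, and set

$$Y^{(c)}_{ns}=D^{-1/2}(A_{ns}-p)\,\mathbf 1\{ns\text{ has color }c\}.$$

Given the coloring, these matrices are independent and admissible.

In (8), discard the injections whose edges do not have distinct colors. By orthogonality, the discarded part has mean square at most $C/r$. What remains is $\kappa_\tau$ times the sum, over injective colorings $c$ of the edges of $\tau$, of

$$
\sum_h\prod_eY^{(c(e))}_{h(e)}\prod_i\phi_{a(i)}(x_{h(i)}).\tag{16}
$$

There are at most $r^k$ such sums. It suffices to show, for fixed $r$, that each has expected inner product $o(N)$ with $u$. We can then let $r\to\infty$.

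Extend (16) to all maps $h$ that send the root to $n$. The terms are orthogonal. Indeed, each color occurs once, so two correlated terms use the same pair for every edge. Working down from the root then shows that the two maps agree. There are $O(N^{k-1})$ added terms, each of mean square $O(N^{-k})$. The extension therefore costs $o(1)$ in $L^2$.

*Step 2: a chain.* Choose a deepest mark of $\tau$, at depth $q\ge LR+1$. Let $Y_1,\dots,Y_q$ be the matrices on the path from this mark to the root. The extended sum is $g_q(n)$ as in (9), although the weights are not yet bounded. The vector $\lambda_j$ collects the side branches at the $j$-th vertex of the path and, for $j\ge1$, its mark.

These vectors depend only on $x$ and on the colors off the path. The vector $\lambda_0$ does not depend on $x$, because there is no deeper mark. By (6) and Hölder's inequality, their entries have bounded moments of every order.

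Clip these entries to $[-\Lambda,\Lambda]$. By the same orthogonality, this changes $g_q(n)$ by at most $C/\Lambda$ in mean square. We let $\Lambda\to\infty$ after $N\to\infty$. So we may fix $\Lambda$, rescale, and assume that the entries lie in $[-1,1]$.

Condition on the coloring, the colors off the path, and any randomness of the training algorithm. Lemma B.2 holds for every sequence of protocols, so we may take the worst values of these for each $N$. Rename the path colors $1,\dots,q$. Player $0$ then knows the whole graph. Player $j\ge1$ knows $x$ and every edge whose color is not $j$.

*Step 3: simulating the network.* The advice is the trained member of $\Theta$, which takes $o(N)$ bits.

Player $0$ writes $\mathrm{enc}(A)$, together with all radius-$R$ balls that contain a cycle. By Appendix A, this list takes at most $N$ bits with probability $1-o(1)$. Otherwise player $0$ reports failure, and the output is zero. The entries of $g_q$ are bounded in $L^2$, so failure changes the expected inner product by $o(N)$.

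Put $j_0=q-LR\ge1$. Layer $\ell$ is evaluated by the players in the window

$$I_\ell=\{j_0+(\ell-1)R,\dots,j_0+\ell R\}.$$

Suppose that $S^{\ell-1}$ is known to these players when they act. They can evaluate (2) directly at the listed nodes. For any other node $n$, the nodes at distance $l\le R$ correspond bijectively to the simple paths of length $l$ from $n$.

Such a path has at most $R$ edges, so it avoids at least one of the $R+1$ colors in $I_\ell$. Assign it to the smallest such color $j$. Player $j$ can list the paths assigned to it. For each $n$ and $l$, it writes the $\oplus$-sum of their terms in (2). These partial sums combine to $\sigma^\ell_{n,l}$.

Once the last player of $I_\ell$ has computed its part, it knows $S^\ell$, and so do all later players. It is also the first player of $I_{\ell+1}$, and it continues within the same turn. The final window ends with player $q$, who computes its part privately and outputs $u$.

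Only players $0$ and $j_0,\dots,q-1$ write anything. There are $LR+1$ of them, and each writes $O(N(B+1))$ bits. Give them $t_j=\lfloor D^{1/(2LR+2)}\rfloor$, and give the silent players $t_j=1$. The product of the $t_j$ is at most $\sqrt D$. By (4), each message has $o(t_jN)$ bits. Lemma B.2 completes the proof. $\square$

## D Additional Discussion

**Stability.** Let $y_n$ indicate whether the node of largest degree at distance $LR+1$ has pattern $\mu_1$. This node is unique with high probability, and the local Bayes classifier does not see its feature. An absolute PE can store its identifier in $O(\log N)$ bits, and one attention head retrieves the feature. So self-attention does help on unstable tasks.

**Bandwidth.** With $B\ge CD\log N$, the absolute PE can list the whole graph, and a network as in Definition 3.1 can compute every label. For the head (1) itself, $O(D^z\log N)$ bits of absolute PE per node suffice to list the nodes at distance $z$. A nodewise map turns this list into a query, and one head takes the vote.

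**Trained bits.** With $N$ trained bits and node identifiers, a network can store every label of the test graph. The condition $\log|\Theta|=o(N)$ excludes this memorization.
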